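# A Short Proof of the Power of Linear Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A *linear* estimator counts how many domain elements a sample contains once, twice, and so on, and returns a fixed linear combination of these numbers. Valiant and Valiant proved that such estimators are nearly optimal for every symmetric linear property that is relative earthmover continuous. Their proof uses a multivariate central limit theorem in total variation, together with an identity for exponentials of infinite matrices that is derived from hypergeometric functions.

We give a short, self-contained proof that needs neither tool. The estimator comes from a single polynomial, and both the lower and the upper bound follow from Bernstein's classical inequalities on an ellipse.

The proof covers the whole parameter range of the original theorem and halves its error bound. If $k$ samples weakly distinguish every two distributions whose property values differ by at least $\epsilon$, then a linear estimator on $(1+o(1))k$ samples has error $(\frac12+o(1))\epsilon$, except with superpolynomially small probability.

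## 1 Introduction

Testing looks much easier than estimating. A tester is told two candidate distributions, may be designed for that pair alone, and need only beat a coin toss by a constant margin. An estimator must handle all distributions at once, and should almost never fail.

The main theorem of Valiant and Valiant [16] says that, for entropy and a broad class of similar properties, the two tasks cost the same up to factors of $1+o(1)$. Moreover, the estimator can be taken to be linear. The conclusion concerns the simplest of algorithms, yet its proof is long and depends on a second substantial paper [15]. This prompts a question:

*How much machinery does the optimality of linear estimators really need?*

We show that textbook tools suffice. Our subject is Theorem 1 of [16]. We do not revisit that paper's explicit estimators for particular properties, or its claims about running time.

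### 1.1 Techniques

We keep the plan of [16]: by duality, either there is a hard pair of distributions or there is a good estimator. The original proof dualizes the condition that two expected fingerprints be close. We dualize the condition that the first $D$ *moments* of two histograms be equal, where probabilities are multiplied by $k$ and restricted to an interval $[0,\Lambda]$. The dual object is then a polynomial of degree $D$.

One number, $L=D^2/\Lambda$, governs both sides. Ignoring factors of $k^{o(1)}$:

- matching $D$ moments makes the expected fingerprints agree to within $ke^{-L/2}$;
- a polynomial of degree $D$ and size $1/k$ gives an estimator with coefficients of size $e^{L/2}/k$.

Sampling noise has size $\sqrt k$, so the lower bound needs $L$ just above $\log k$, and the estimator needs $L$ just below $\log k$. Taking $k/\alpha$ samples replaces $L$ by $\alpha L$ in the second bound. Hence some $\alpha=1-o(1)$ closes the gap.

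This choice removes the difficult steps of the original proof. One application of Cauchy's estimate replaces the matrix exponentials, the hypergeometric identities and the quadrature lemma of [16, Appendix F]. The calculation that matches the means of the fingerprints also matches their covariances. We build each hard distribution from identical blocks and exchange these one at a time, so the central limit theorem and Gaussian comparisons of [15] are not needed. Finally, very large supports need no separate treatment.

## 2 Related Work

### 2.1 Duality and Linear Estimators

Besides the duality plan, we take three devices from [16]. These are padding a hard pair with common elements (called "fattening" there and in [15]), damping the coefficients geometrically, and using a plug-in estimate for the part that the damping removes. The central limit theorem of [15] was later strengthened in [4, 5]. Hao and Orlitsky [6] prove a related optimality theorem for profile maximum likelihood, and their proof invokes the lower bound of [16].

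The closest other result is due to Polyanskiy and Wu [12]; see also [11]. They use the minimax theorem to show that linear estimators attain the minimax risk up to constant factors in very general models, and they use complex analysis to evaluate that risk in examples. For deterministic parameters their lower bound compares two priors. The theorem proved here assumes only that *fixed pairs* can be distinguished, and allows only a $1+o(1)$ loss while driving the failure probability to zero.

### 2.2 Polynomial Methods

The pairing of polynomial approximation with moment matching goes back to Lepski, Nemirovski and Spokoiny [8] and to Cai and Low [3]. Wu and Yang [17] and Jiao, Venkat, Han and Weissman [7] brought it to discrete distributions; see [2] for a recent use. Our moment conditions and falling-factorial estimator come from this line of work, which determines rates up to constants. What we need in addition is that the two exponents in Section 1.1 agree exactly.

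The exchange argument is Lindeberg's [9]. Smoothing a lattice distribution by an embedded binomial variable is also standard; see, for example, [13]. Bounded differences are applied to estimators of this kind in [1].

## 3 Definitions and Examples

Let $\mathcal D^n$ be the set of distributions on $\{1,\dots,n\}$, with zero probabilities allowed. Logarithms are natural.

**Definition 1.** The *fingerprint* $\mathcal F$ of a sample lists, for each $j\ge1$, the number $\mathcal F_j$ of domain elements seen exactly $j$ times. A *linear estimator* returns $\sum_{j\ge1}\beta_j\mathcal F_j$ for fixed coefficients $\beta_j$.

**Definition 2.** A *symmetric linear property* has the form $\pi(p)=\sum_i f(p_i)$, where $f(0)=0$. It is *$\delta$-relative earthmover continuous* if
$$\left|\frac{f(x)}x-\frac{f(y)}y\right|\le\delta\left|\log\frac xy\right|\qquad\text{for all }x,y\in(0,1].$$

This is the notion of continuity given for linear properties in [16, Definition 10] and used in the proofs there.

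**Example 3.** Entropy has $f(x)=x\log(1/x)$ and $\delta=1$.

As in [16], a test for a symmetric property sees the sample without its labels.

**Definition 4.** Two distributions are *distinguishable with probability $\frac12+c$ in $k$ samples* if some test, given the fingerprint of $k$ samples from one of them, names the source with probability at least $\frac12+c$. The two fingerprint laws are then at total variation distance at least $2c$.

### 3.1 Poisson Samples

Write $poi(z,j)=e^{-z}z^j/j!$. When the sample size is drawn from $Poi(k)$, the counts of the domain elements are independent, with laws $Poi(kp_i)$. We call $kp_i$ the *weight* of element $i$.

**Fact 5.** *If the $Poi(k)$-sample fingerprints of two distributions are at total variation distance $o(1)$, then so are their $k$-sample fingerprints.*

Indeed, with probability $\frac12+o(1)$ there are at least $k$ samples. One can then discard random samples until $k$ remain, and this can be simulated from the fingerprint.

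### 3.2 Polynomials on an Interval

For $\Lambda>0$ and $t\ge0$, let $E_t=\{z\in\mathbb C:|z|+|z-\Lambda|=\Lambda\cosh t\}$. These ellipses cover the plane. The following two inequalities are due to Bernstein; see [14, Chapter 8] for background.

**Fact 6.** *(a) If $g$ is entire and $|g|\le C$ on $E_t$, where $t>0$, then some polynomial of degree less than $D$ is within $2Ce^{-Dt}/(1-e^{-t})$ of $g$ on $[0,\Lambda]$.*

*(b) If a polynomial $P$ of degree at most $D$ satisfies $|P|\le A$ on $[0,\Lambda]$, then $|P|\le Ae^{Dt}$ on $E_t$.*

*Proof.* The map $z(\zeta)=\Lambda(2+\zeta+\zeta^{-1})/4$ sends each circle $|\zeta|=e^{\pm t}$ onto $E_t$, and the unit circle onto $[0,\Lambda]$. For (a), the Laurent coefficients of $g(z(\zeta))$ at $\zeta^{\ell}$ and $\zeta^{-\ell}$ are equal, and have modulus at most $Ce^{-|\ell|t}$. The terms with $|\ell|<D$ form the required polynomial in $z$. For (b), apply the maximum principle to $\zeta^DP(z(\zeta))$ on the unit disc. ∎

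These ellipses are well suited to Poisson functions. Put $\omega(z)=|z|-\operatorname{Re}z$, so that $|poi(z,j)|\le e^{\omega(z)}$. Since
$$\Lambda-\operatorname{Re}z\le|z-\Lambda|\le\frac{|z-\Lambda|^2+\Lambda^2}{2\Lambda}=\Lambda-\operatorname{Re}z+\frac{|z|^2}{2\Lambda},$$
every $z\in E_t$ satisfies
$$\omega(z)\;\le\;\Lambda(\cosh t-1)\;\le\;\omega(z)+\frac{|z|^2}{2\Lambda}.\tag{1}$$

## 4 Summary of Results

Asymptotic notation refers to $k\to\infty$. The property $\pi$ and the parameters $n,\delta,\epsilon$ may all depend on $k$, with no restriction on $n$.

**Theorem 1.** *Let $\pi$ be a $\delta$-relative earthmover continuous symmetric linear property, let $\epsilon\ge\delta/k^{o(1)}$, and let $c>0$ be constant. Suppose that every two distributions in $\mathcal D^n$ whose $\pi$ values differ by at least $\epsilon$ are distinguishable with probability $\frac12+c$ in $k$ samples. Then some linear estimator on $(1+o(1))k$ samples estimates $\pi$ on $\mathcal D^n$ to within $(\frac12+o(1))\epsilon$, with failure probability $e^{-\Omega(\log^2k)}=o(1/poly(k))$.*

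This is Theorem 1 of [16], with error $(\frac12+o(1))\epsilon$ in place of $(1+o(1))\epsilon$. The improvement removes the factor of two from [16, Corollary 14].

**Corollary 7.** *Let $\pi$ be as above and $\epsilon\ge\delta/k^{o(1)}$. If some $k$-sample estimator has error less than $\epsilon$ with probability at least $0.51$ throughout $\mathcal D^n$, then some linear estimator on $(1+o(1))k$ samples has error at most $(1+o(1))\epsilon$, with failure probability $o(1/poly(k))$.*

*Proof.* Given a fingerprint, run the estimator on a uniformly random sample having that fingerprint. By symmetry its guarantee is unchanged. Thresholding the result distinguishes any two distributions whose values differ by at least $2\epsilon$. Now apply Theorem 1. ∎

## 5 Lower Bounds and Estimators

From now on we assume the hypotheses of Theorem 1 and take $k$ large. Rescale so that $\delta=1$. We may also assume $f(1)=0$: subtracting $f(1)x$ from $f(x)$ shifts $\pi$ by a constant, and on $m$ samples every constant is a linear estimator because $\sum_jj\mathcal F_j=m$.

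Set $f(x)=0$ for $x>1$. The inequality in Definition 2 then holds for all $x,y>0$. On $(0,1)$ we have $|f(x)|\le x\log(1/x)$ and, almost everywhere, $|f'(x)|\le1+\log(1/x)$. Thus $f$ is continuous, and

$$\text{the variation of $f$ on an interval of length $t\le1$ is at most } t\,(2+\log(1/t)).\tag{2}$$

We use the parameters
$$K=\left\lceil\frac{\log^2k}{\min(1,\epsilon)^2}\right\rceil,\qquad\Lambda=K^3,\qquad D=\left\lceil\sqrt{\Lambda\log(kK^{40})}\right\rceil,\qquad L=\frac{D^2}\Lambda .$$
They satisfy
$$\log^2k\le K\le k^{o(1)},\qquad K^{-1/2}=o(\epsilon),\qquad L=\log(kK^{40})+o(1),\qquad\frac D\Lambda\le\frac1{2K}.$$

Let $\varphi(\lambda)=f(\lambda/k)$ be the contribution to $\pi$ of an element of weight $\lambda$. Write $\mathrm V(g)$ for the total variation of a function $g$ on $[0,\Lambda]$. By (2),
$$\max_{[0,\Lambda]}|\varphi|\le \mathrm V(\varphi)\le\frac{K^3\log k}k=o\!\left(\frac{\epsilon K^4}k\right).\tag{3}$$

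### 5.1 Lower Bounds from Matching Moments

**Definition 8.** A random variable $U$ with values in $[0,\Lambda]$ is *admissible* if $n\,\mathbb EU\le k$. Two admissible variables $U,V$ are *matched* if $\mathbb EU^\ell=\mathbb EV^\ell$ for $\ell=1,\dots,D$.

Think of $U$ as the weight of a uniformly random domain element, with the heavy elements ignored. Then $n\,\mathbb E\varphi(U)$ plays the role of the property value. Every matched pair yields a hard pair of distributions.

**Proposition 9.** *Suppose $n\ge k/K^4$. For every matched pair $U,V$ there are $p,q\in\mathcal D^n$ such that, uniformly in $U$ and $V$:*

- *$|\pi(p)-\pi(q)|\ge(1-o(1))\,n\,|\mathbb E\varphi(U)-\mathbb E\varphi(V)|-o(\epsilon)$;*
- *the $k$-sample fingerprints of $p$ and $q$ are at total variation distance $o(1)$.*

The proof is in Appendix A.

### 5.2 From Lower Bounds to a Polynomial

By hypothesis, hard pairs have nearby property values. A separating hyperplane turns this into an approximation of $\varphi$.

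**Proposition 10.** *There are a real polynomial $P$ of degree at most $D$, with $P(0)=0$, and a number $\gamma\in[-\epsilon,\epsilon]$, such that:*

1. *$\big|n\,\mathbb E(\varphi-P)(U)-\gamma\big|\le(\frac12+o(1))\epsilon$ for every admissible $U$;*
2. *$|P|\le A$ on $[0,\Lambda]$, where $A=3\epsilon K^4/k$.*

*Proof.* If $n<k/K^4$, take $P=0$ and $\gamma=0$, and use (3).

Otherwise, Proposition 9 and the hypothesis of Theorem 1 give an $\epsilon'=(1+o(1))\epsilon$ such that $n|\mathbb E\varphi(U)-\mathbb E\varphi(V)|<\epsilon'$ for all matched pairs. As $U$ and $V$ range over all admissible variables, the vectors
$$\big(\mathbb EU-\mathbb EV,\ \dots,\ \mathbb EU^D-\mathbb EV^D,\ n\,\mathbb E\varphi(U)-n\,\mathbb E\varphi(V)\big)$$
form a compact convex set, because the admissible laws form a weakly compact convex set. This set contains the origin but not $(0,\dots,0,\epsilon')$. So some linear functional is strictly larger at that point than anywhere on the set. Comparison with the origin shows that its last coefficient is positive, and we scale that coefficient to $1$. Write the other coefficients as $-nP_1,\dots,-nP_D$, and let $P(z)=\sum_{\ell=1}^DP_\ell z^\ell$. Then
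$$n\,\mathbb E(\varphi-P)(U)-n\,\mathbb E(\varphi-P)(V)<\epsilon'\qquad\text{for all admissible }U,V.$$
Hence the values $n\,\mathbb E(\varphi-P)(U)$ lie in an interval of length $\epsilon'$. Taking $U=0$ shows that this interval contains $0$. Its midpoint is the required $\gamma$.

For the second claim, fix $\lambda\in[0,\Lambda]$. Let $U=\lambda$ with probability $k/(nK^4)$, and $U=0$ otherwise. This $U$ is admissible, so $|\varphi(\lambda)-P(\lambda)|\le\epsilon'K^4/k$. Now use (3). ∎

### 5.3 Constructing the Linear Estimator

Under Poisson sampling, falling factorials estimate any polynomial without bias. We use such an estimate of $P$ for small counts, and pass gradually to the plug-in estimate for large counts.

**Construction 11.** Let
$$\theta=1-\frac1K,\qquad m=\left\lceil\frac{kL}{\theta\log(k/K^{12})}\right\rceil,\qquad\alpha=\frac k{\theta m}.$$
Then $k\le m=(1+o(1))k$, $\alpha<1$, and $e^{\alpha L/2}\le\sqrt k/K^6$. Define numbers $a_j$ by
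$$\sum_{j\ge0}a_j\frac{z^j}{j!}=e^zP(\alpha z),$$
so that $a_0=0$. The estimator takes $m$ samples and has coefficients $\beta_0=0$ and
$$\beta_j=\theta^ja_j+(1-\theta^{j-1})\,f(j/m)+\gamma\,j/m\qquad(j\ge1).$$

Let $S_t$ denote $\sum_j\beta_j\mathcal F_j$ evaluated on the first $t$ terms of an infinite sequence of independent samples from $p$.

**Proposition 12.** *Uniformly over $j\ge0$ and $p\in\mathcal D^n$:*

1. *$|\beta_{j+1}-\beta_j|\le\eta$, where $\eta=O\big(\epsilon/(K\sqrt k)\big)$;*
2. *$|\mathbb ES_{Poi(m)}-\pi(p)|\le(\frac12+o(1))\epsilon$.*

The proof is in Appendix B. The theorem follows directly.

*Proof of Theorem 1.* Adding one sample changes the estimate by at most $\eta$. Therefore
$$|\mathbb ES_m-\mathbb ES_{Poi(m)}|\le\eta\,\mathbb E|Poi(m)-m|\le\eta\sqrt m=o(\epsilon).$$
McDiarmid's inequality [10] states that if changing any one of $m$ independent inputs changes a function $S$ by at most $h$, then $\Pr[|S-\mathbb ES|\ge t]\le2e^{-2t^2/(mh^2)}$. Apply it to $S_m$, with $h=2\eta$ and $t=\epsilon/\sqrt K=o(\epsilon)$. The failure probability is $2e^{-\Omega(K)}=e^{-\Omega(\log^2k)}$. Part 2 of Proposition 12 now gives the stated error. ∎

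## A Proof of Proposition 9

We round $U$ and $V$ to two blocks of weights, repeat each block many times, and add the same padding to both. The blocks have nearly equal means and covariances, and the padding makes every test smooth. A second-order Taylor expansion then lets us exchange the blocks one at a time.

**Construction 13.** Let
$$N=\lfloor\sqrt k/K^{10}\rfloor,\qquad b=\lfloor(1-1/K)\,n/N\rfloor,\qquad d=3\Lambda,\qquad M=\lfloor k/K^9\rfloor .$$
For $\ell=1,\dots,b$, let $u_\ell$ be the average of the quantile function of $U$ over $(\frac{\ell-1}b,\frac\ell b)$. The distribution $p$ consists of:

- $N$ *blocks*, each with $b$ elements of weights $u_1,\dots,u_b$;
- for each $j=1,\dots,d$, three *padding groups*, each with $M$ elements of weight $j$;
- one last element, which brings the total weight to $k$.

Define $v_1,\dots,v_b$ and $q$ from $V$ in the same way.

The blocks use at most $(1-1/K)n$ elements and have total weight $Nb\,\mathbb EU\le(1-1/K)k$. The padding has $3dM\le9k/K^6=o(n/K)$ elements and weight at most $3d^2M=o(k/K)$. Hence $p,q\in\mathcal D^n$. Their last elements have equal weights, because $\mathbb EU=\mathbb EV$.

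The $b$ quantile slices of $U$ occupy intervals with disjoint interiors, and $u_\ell$ lies in the $\ell$th interval. Summing the oscillations of a function $g$ over these intervals gives
$$\Big|\sum_\ell g(u_\ell)-b\,\mathbb Eg(U)\Big|\le \mathrm V(g),\tag{4}$$
and likewise for the $v_\ell$. Take $g=\varphi$. Since $Nb=(1-o(1))n$, and $N\,\mathrm V(\varphi)=o(\epsilon)$ by (3), the first claim of Proposition 9 follows.

For the second claim, Fact 5 lets us work with $Poi(k)$ samples. The *tail vector* of a set of elements has as its $j$th entry, for $j\ge1$, the number of those elements seen at least $j$ times. Tail vectors add over disjoint sets, and the tail vector of the whole domain determines the fingerprint. Let $X,Y\in\mathbb Z^d$ be the first $d$ entries of the tail vectors of one block of $p$ and one block of $q$.

**Lemma 14.** *Entry by entry, the means of $X$ and $Y$ differ by $O(1)$, and their covariances differ by at most $k^{1/4+o(1)}$.*

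*Proof.* Let $\psi_j(\lambda)=\Pr[Poi(\lambda)\ge j]$. Then
$$\mathbb EX_j=\sum_\ell\psi_j(u_\ell),\qquad\operatorname{Cov}(X_i,X_j)=\sum_\ell\big(\psi_{\max(i,j)}-\psi_i\psi_j\big)(u_\ell).$$
The formula $\psi_j(z)=z\int_0^1poi(\tau z,j-1)\,d\tau$ shows that $\psi_j(z)/z$ is entire, with modulus at most $e^{\omega(z)}$.

Let $\psi$ be a product of $\rho\in\{1,2\}$ of the functions $\psi_j$, and put $t=D/(\rho\Lambda)$. On $E_t$ we have $|z|\le2\Lambda$. The left half of (1), together with $\Lambda t^4=o(1)$, gives
$$|\psi(z)/z|\le2\Lambda\,e^{\rho\Lambda(\cosh t-1)}=O\big(\Lambda e^{L/(2\rho)}\big)\qquad(z\in E_t).$$
Also $Dt=L/\rho$ and $1/(1-e^{-t})=O(\Lambda)$. By Fact 6(a), some polynomial $Q$ of degree less than $D$ satisfies
$$|\psi(\lambda)-\lambda Q(\lambda)|=O\big(\lambda\Lambda^2e^{-L/(2\rho)}\big)\qquad(0\le\lambda\le\Lambda).$$
Now $\mathbb E[UQ(U)]=\mathbb E[VQ(V)]$, and $b\,\mathbb EU=b\,\mathbb EV\le k/N$. Since $\psi$ is increasing with values in $[0,1]$, we also have $\mathrm V(\psi)\le1$. So (4) yields
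$$\Big|\sum_\ell\psi(u_\ell)-\sum_\ell\psi(v_\ell)\Big|\le2+O\Big(\frac kN\,\Lambda^2e^{-L/(2\rho)}\Big)=2+O\Big(\sqrt k\,K^{16}\,(kK^{40})^{-1/(2\rho)}\Big).$$
This is $O(1)$ for $\rho=1$, and $k^{1/4+o(1)}$ for $\rho=2$. ∎

Let $Z$ be the full tail vector of the padding together with the last element. Fix any test $T$, that is, any $\{0,1\}$-valued function on finitely supported integer sequences. For $x\in\mathbb Z^d$, extended by zeros, put $H(x)=\mathbb E\,T(x+Z)$. Write $\Delta_jH(x)=H(x+e_j)-H(x)$, where $e_j$ is the $j$th unit vector.

**Lemma 15.** *Let $s=2\sqrt{d/M}$, so that $ds=O(K^9/\sqrt k)$. For $r=1,2,3$, every difference $\Delta_{j_1}\cdots\Delta_{j_r}H$ is bounded in absolute value by $s^r$.*

*Proof.* Let $W$ be the tail vector of one padding group of weight $j$. Condition on which of its elements have count $j-1$ or $j$, and on the counts of all the others. Suppose there are $G$ elements of the first kind. Because $poi(j,j-1)=poi(j,j)$, the vector $W$ is now a fixed vector plus $Bin(G,\frac12)\,e_j$.

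By unimodality, the $\ell_1$ distance between this binomial law and its unit shift is twice its largest atom, which gives at most $2/\sqrt{G+1}$. The variable $G$ is binomial with $M$ trials and success probability $2\,poi(j,j)\ge2/(e\sqrt j)\ge1/d$. Hence $\mathbb E\frac1{G+1}\le d/M$. By Jensen's inequality, the laws of $W+e_j$ and $W$ differ by a signed measure of $\ell_1$ norm at most $s$.

Assign each of the $r$ differences its own padding group. Then $\Delta_{j_1}\cdots\Delta_{j_r}H(x)$ is the integral of $T(x+\cdot)$ against the convolution of $r$ such signed measures and a probability measure. That convolution has $\ell_1$ norm at most $s^r$. ∎

*Proof of the second claim of Proposition 9.* For $x,y\in\mathbb Z^d$, write
$$H(x+y)=H(x)+\sum_jy_j\big(\Delta_j-\tfrac12\Delta_j^2\big)H(x)+\tfrac12\sum_{i,j}y_iy_j\,\Delta_i\Delta_jH(x)+R_x(y).\tag{5}$$
The remainder $R_x$ and its first and second differences vanish at $y=0$. Its third differences are those of $H$. Summing three times along shortest lattice paths from $0$ gives $|R_x(y)|\le s^3\|y\|_1^3$.

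Let $\mu$ be $\mathbb EX$ with its entries rounded down. By Lemma 14, the entries of $X-\mu$ and $Y-\mu$ have means $O(1)$, and corresponding second moments differ by at most $k^{1/4+o(1)}$. Each entry of $X$ or $Y$ is a sum of independent indicators with total mean at most $k/N$, so its fourth central moment is $O((k/N)^2)$. Therefore
$$\mathbb E\|X-\mu\|_1^3+\mathbb E\|Y-\mu\|_1^3=O\big(d^3(k/N)^{3/2}\big).$$
Expanding by (5) around $x+\mu$, we obtain, for every $x\in\mathbb Z^d$,
$$|\mathbb EH(x+X)-\mathbb EH(x+Y)|\le O(ds)+(ds)^2k^{1/4+o(1)}+(ds)^3k^{3/4+o(1)}=O(K^9/\sqrt k).$$

Now replace the $N$ blocks of $p$ by those of $q$, one at a time, conditioning at each step on the other blocks. The total change in the expectation of $H$ is $O(NK^9/\sqrt k)=O(1/K)$.

Keeping only $d$ entries of the blocks' tail vectors matters only if some block element is seen more than $d$ times. For weight $\lambda\le\Lambda$, this has probability at most $\lambda^d/d!\le\lambda(e/3)^d$. The union bound over all block elements is $k(e/3)^d=o(1)$. So the acceptance probabilities of $T$ under $p$ and under $q$ differ by $o(1)$, uniformly in $T$, $U$ and $V$. ∎

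## B Proof of Proposition 12

Both parts rest on one bound for $P$ in the complex plane. If $z\in E_t$, the right half of (1) gives $\Lambda t^2/2\le\omega(z)+|z|^2/(2\Lambda)$, and so $t\le\sqrt{2\omega(z)/\Lambda}+|z|/\Lambda$. By Fact 6(b) and $D/\Lambda\le1/(2K)$,
$$|P(z)|\le A\exp\Big(\sqrt{2L\,\omega(z)}+\frac{|z|}{2K}\Big)\qquad\text{for all }z\in\mathbb C.\tag{6}$$

### B.1 The Coefficients

We have $\omega(\alpha z)=\alpha\,\omega(z)$, $\ |e^z|=e^{|z|-\omega(z)}$, and $\sqrt{2\alpha L\,\omega(z)}\le\alpha L/2+\omega(z)$. So (6) gives
$$|e^zP(\alpha z)|\le A\,e^{\alpha L/2}\,e^{|z|+|z|/(2K)}.$$
For $j\ge1$, apply Cauchy's estimate on the circle $|z|=j$. Using $j!\le e\sqrt j\,(j/e)^j$ and $\theta^j\le e^{-j/K}$, we get
$$\theta^j|a_j|\le A\,e^{\alpha L/2}\cdot e\sqrt j\,e^{-j/(2K)}\le\frac{3\epsilon K^4}k\cdot\frac{\sqrt k}{K^6}\cdot e\sqrt K=O\Big(\frac\epsilon{K\sqrt k}\Big).$$

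The other terms of $\beta_j$ contribute much less. By (2), the increments of $f(j/m)$ are at most $(2+\log m)/m$. The increments of $\gamma j/m$ are at most $\epsilon/m$. Finally, $|\theta^{j-1}f(j/m)|\le j\theta^{j-1}(\log m)/m\le K(\log m)/m$. All three bounds are at most $\epsilon k^{-1+o(1)}$. This proves part 1.

### B.2 The Bias

Consider an element of probability $x>0$. Its count is $J\sim Poi(z)$, where $z=mx$. Put $w(x)=\mathbb E\theta^J=e^{-mx/K}$. By the definitions of $a_j$ and $\alpha$,
$$\mathbb E[\theta^Ja_J]=e^{-z}e^{\theta z}P(\alpha\theta z)=w(x)\,P(kx).\tag{7}$$

For the plug-in term, write $r(x)=f(x)/x$. The identity $\mathbb E[Jg(J)]=z\,\mathbb Eg(J+1)$ gives
$$\mathbb E\big[(1-\theta^{J-1})f(J/m)\big]-(1-w(x))f(x)=x\,\mathbb E\Big[(1-\theta^J)\Big(r\big(\tfrac{J+1}m\big)-r\big(\tfrac zm\big)\Big)\Big].$$
We have $1-\theta^J\le\min(1,J/K)\le\sqrt{J/K}$. Also $|r(y)-r(y')|\le|\log(y/y')|\le|y-y'|/\sqrt{yy'}$ for $y,y'>0$. So the right side has absolute value at most
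$$\frac x{\sqrt{Kz}}\;\mathbb E\Big[\sqrt{\tfrac J{J+1}}\,|J+1-z|\Big]\le\frac{x\,\big(\mathbb E|J-z|+\Pr[J\ge1]\big)}{\sqrt{Kz}}\le\frac{2x}{\sqrt K},\tag{8}$$
where the last step uses $\mathbb E|J-z|\le\sqrt z$ and $\Pr[J\ge1]\le\min(1,z)\le\sqrt z$.

Sum (7) and (8) over the domain. The terms $\gamma j/m$ contribute exactly $\gamma$ in expectation, and $2/\sqrt K=o(\epsilon)$. Hence
$$\pi(p)-\mathbb ES_{Poi(m)}=\sum_iw(p_i)\,(\varphi-P)(kp_i)-\gamma+o(\epsilon).\tag{9}$$

At most $k$ elements have weight $\lambda=kp_i>\Lambda$. For each of them, $w(p_i)\le e^{-\lambda/K}$ and $|\varphi(\lambda)|\le1$, while (6) gives $|P(\lambda)|\le Ae^{\lambda/(2K)}$. Their total contribution to (9) is at most $k(1+A)e^{-K^2/2}=o(\epsilon)$.

The rest of the sum in (9) equals $n\,\mathbb E(\varphi-P)(U)$ for the following variable $U$. Choose $i$ uniformly from $\{1,\dots,n\}$. If $kp_i\le\Lambda$, set $U=kp_i$ with probability $w(p_i)$. In all other cases set $U=0$. This $U$ is admissible, so Proposition 10 bounds (9) in absolute value by $(\frac12+o(1))\epsilon$. This proves part 2. ∎
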